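# The Price of an Unobserved Confounder: Limits of Instruments for Counterfactual Joint Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditioning on a confounder tightens the Fréchet–Hoeffding (FH) bounds on the joint distribution of potential outcomes. We ask how much of this gain an instrument can deliver when the confounder is not observed. First, the best possible instrument yields exactly the conditional FH inequalities on product sets. On the joint CDF and on every supermodular functional, it therefore matches an oracle who observes the confounder. Second, we compute what it loses elsewhere. For any event that leaves out a level of each potential outcome, the worst-case ratio of the best instrumental upper bound to the oracle's upper bound equals the fractional local biclique cover number of the event. For the probability of harm with $k$ ordered outcome levels, this ratio is $\frac12\log_2 k+O(1)$. Third, the loss can be almost total. For every $\epsilon>0$ there is a population in which observing the confounder proves that at most a fraction $\epsilon$ is harmed, while no instrument can refute that a fraction $1-\epsilon$ or more is harmed.

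## 1 Introduction

Whether a treatment harms a person depends on both potential outcomes, $Y(0)$ and $Y(1)$. An experiment reveals only their marginal distributions, so the fraction harmed can in general only be bounded. Covariates narrow the bounds, because the joint law must respect the marginals within every stratum (Fan & Park 2010; Fan, Guerre & Zhu 2017; Lu, Ding & Dasgupta 2018; Ji, Lei & Spector 2023).

Sun & Zhang (2026) study such conditional FH bounds. When the confounder $Z$ is latent, they propose to learn it from an instrument and then condition on what was learned. Their identification theorem takes the outcome to be a noiseless, injective function of $Z$ in each arm. In that case the two conditional FH bounds coincide. The bounds have positive width only when the outcome is noisy, as in their simulations, and then a unit's value of $Z$ can generally no longer be recovered. This raises the question we answer. *If the confounder cannot be recovered, can an instrument still deliver the bounds that observing it would give?*

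Each side of this comparison is understood separately. The papers above give sharp bounds with observed covariates. For a given instrument, Beresteanu, Molchanov & Molinari (2012) and Song et al. (2024) describe the identified set of the joint law, and Gabriel, Sachs & Jensen (2024) bound the probability of benefit for ordinal outcomes. Tian & Pearl (2000) showed that confounded data can sharpen experimental bounds. To our knowledge, the best bound over all instruments has not been compared with the bound from observing the confounder.

Our first result, a short consequence of the theorem of Song et al., identifies that best bound. An ideal instrument reveals the conditional FH inequalities on all product sets, and no instrument reveals more.

Our second result is an exact formula for the worst-case loss on an event. The loss equals a graph parameter that has been studied in secret sharing (Csirmaz, Ligeti & Tardos 2015). For the harm event it is logarithmic in the number of outcome levels.

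Our third result shows that, without a limit on the number of levels, an oracle bound near zero is compatible with an instrumental bound near one. This happens even though the two analysts have identical bounds on the joint CDF.

Section 2 derives the identified sets and Section 3 gives the formula for the loss. Section 4 treats harm, and Section 5 works through an example with three outcome levels. Section 6 discusses limitations. The Technical Appendix contains the proofs.

## 2 Bounding joint counterfactuals with an instrument in place of the confounder

### 2.1 Setup

The treatment is $A\in\{0,1\}$ and the outcome takes values in $[k]=\{1,\dots,k\}$, with $k\ge2$. The instrument $S$ and the confounder $Z$ take values in arbitrary standard Borel spaces.

**Assumption 1 (Structural equations).** The variables $S,Z,\varepsilon_S,\varepsilon_Y$ are mutually independent, and for measurable functions $g_A,g_Y$,
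$$A=g_A(S,Z,\varepsilon_S),\qquad Y(a)=g_Y(a,Z,\varepsilon_Y),\qquad Y=Y(A).$$

This is the model of Sun & Zhang with outcome noise allowed and injectivity dropped. Let $p_z$ and $q_z$ be the laws of $Y(0)$ and $Y(1)$ given $Z=z$, and let $\pi_s(z)=P(A=1\mid S=s,Z=z)$. A *population* is a law of $(Z,Y(0),Y(1))$. An *instrument* for it is a law of $S$ together with a function $\pi$.

We view a law $\gamma$ of $(Y(0),Y(1))$ as a table whose rows $x$ are levels of $Y(0)$ and whose columns $y$ are levels of $Y(1)$. A *rectangle* is a product $B\times C$ of arbitrary subsets of $[k]$.

**Definition 1 (Three sets of joint laws).** Fix a population.

1. The *oracle set* $\Gamma_{\rm or}$ consists of the mixtures $\mathbb E[\gamma_Z]$, where $\gamma_z$ is a coupling of $p_z$ and $q_z$. It is the identified set when $Z$ is observed and positivity holds.
2. For an instrument $\pi$, the set $\Gamma(\pi)$ consists of the laws of $(Y(0),Y(1))$ in all models that satisfy Assumption 1 and reproduce the law of $(S,A,Y)$.
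3. The set $\Gamma_{\rm FH}$ consists of the probability laws $\gamma$ satisfying
$$\gamma(B\times C)\le U(B,C):=\mathbb E\big[\min\{p_Z(B),q_Z(C)\}\big]\quad\text{for all }B,C\subseteq[k].\tag{1}$$

The conditional FH bounds on the joint CDF at $(x,y)$ are
$$\mathbb E\big[(p_Z([x])+q_Z([y])-1)_+\big]\qquad\text{and}\qquad U([x],[y]).\tag{2}$$

### 2.2 Identification

**Theorem 1 (The best instrument).** *Fix a population.*

1. *Every instrument satisfies $\Gamma_{\rm or}\subseteq\Gamma_{\rm FH}\subseteq\Gamma(\pi)$. Some instrument with $4^k$ values has $\Gamma(\pi)=\Gamma_{\rm FH}$.*
2. *If $\psi$ is supermodular or submodular, then $\int\psi\,d\gamma$ has the same range over $\Gamma_{\rm FH}$ as over $\Gamma_{\rm or}$. In particular, (2) gives the sharp bounds on the joint CDF over both sets.*
3. *Every $\gamma\in\Gamma_{\rm FH}$ is within total variation distance $2\,\mathbb E[1-\max_xp_Z(x)]$ of the true joint law.*

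The ideal instrument has one value for each pair $(B,C)$. At that value a unit takes the treatment
$$d_{B,C}(z)=\mathbf 1\{q_z(C)<p_z(B)\}.$$
For $B=[x]$ and $C=[y]$, this is the selector that the direct estimator of Sun & Zhang computes from covariates. Here the units' own treatment choices evaluate it, so the analyst never needs $Z$. Appendix A has the proof.

**Remark 1 (Noiseless outcomes).** If $Y(0)$ is a function of $Z$, part 3 shows that the ideal instrument point identifies the joint law. The analyst does not have to assume that there is no noise.

**Remark 2 (Positivity and completeness).** The ideal instrument has a value that forces $A=0$ and a value that forces $A=1$. Every compatible model therefore satisfies positivity. It also satisfies the completeness condition of Sun & Zhang, with their intermediate variable $Z_S$ taken to be $A$. Adding these two assumptions does not shrink its identified set.

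## 3 The price of not observing the confounder: an exact formula via rectangle covers

For an event $H\subseteq[k]^2$, define
$$V_{\rm or}(H)=\max_{\gamma\in\Gamma_{\rm or}}\gamma(H),\qquad V_{\rm IV}(H)=\max_{\gamma\in\Gamma_{\rm FH}}\gamma(H).$$
By Theorem 1, $V_{\rm IV}(H)$ is the smallest sharp upper bound that any instrument can give. Both quantities depend on the population only through the law of $(p_Z,q_Z)$.

**Definition 2 (Fractional local cover number).** A *fractional cover* of $H$ puts weights $w_R\ge0$ on the nonempty rectangles $R\subseteq H$ so that each cell of $H$ receives total weight at least one. The *load* of a row or column is the total weight of the rectangles that meet it. Let $\lambda(H)$ be the least possible value of the largest load.

When $H$ is read as a bipartite graph, $\lambda(H)$ is its fractional local biclique cover number.

**Theorem 2 (Exact price).** *For every event $H$ and every population,*
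$$V_{\rm or}(H)\le V_{\rm IV}(H)\le\lambda(H)\,V_{\rm or}(H).$$
*Suppose that $H$ is nonempty and that some row and some column contain no cell of $H$. Then there is a population with finitely many strata for which*
$$V_{\rm IV}(H)=\lambda(H)\,V_{\rm or}(H)>0.$$

The upper bound adds up the inequalities (1) over a fractional cover. A sharp bound can also use the marginals, the lower FH inequalities and rectangles that stick out of $H$. The second statement shows that none of these helps in the worst case. Its proof turns a dual solution of the covering problem into a population (Appendix B).

**Corollary 1 (Events with no loss).** *Let $H$ satisfy the conditions in the second part of Theorem 2. Then $V_{\rm IV}(H)=V_{\rm or}(H)$ in every population if and only if $H$ is a union of rectangles, no two of which share a row or a column. Otherwise the worst-case ratio is at least $3/2$. The largest worst-case ratio among such events is $\Theta(k/\log k)$.*

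The jump from $1$ to $3/2$ has a known counterpart in secret sharing (Blundo et al. 1997). The order $k/\log k$ comes from Erdős & Pyber (1997).

**Remark 3 (The empty row and column).** Some such condition is needed. For $k=2$, Theorem 1 gives $\Gamma_{\rm FH}=\Gamma_{\rm or}$, although an event with three cells has $\lambda\ge3/2$. The harm event below always meets the condition.

## 4 From the joint CDF to individual harm

### 4.1 Identification

Let $H_k=\{(x,y):y<x\}$ be the event $Y(1)<Y(0)$. It has no cell in row $1$ or column $k$. The largest instrumental bound compatible with an oracle bound of $\epsilon$ is
$$G_k(\epsilon)=\sup\{V_{\rm IV}(H_k):V_{\rm or}(H_k)\le\epsilon\},$$
where the supremum is over populations. Write $\ell_n=\sum_{j=2}^n1/j$.

**Theorem 3 (Logarithmic price for harm).**

1. *The worst-case ratio $V_{\rm IV}(H_k)/V_{\rm or}(H_k)$ equals $\lambda(H_k)$, and*
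$$\tfrac12\log_2k-\tfrac12\le\lambda(H_k)\le\tfrac12\log_2k+\tfrac32.$$
2. *For $k\ge4$ and $0\le\epsilon\le1$,*
$$\tfrac1{12}\min\{1,\epsilon\,\ell_{k-2}\}\le G_k(\epsilon)\le\min\{1,\epsilon\,\lambda(H_k)\}.$$
*Thus $G_k(\epsilon)\asymp\min\{1,\epsilon\log k\}$, with absolute constants.*

The estimate of $\lambda(H_k)$ is close to known combinatorics. Damásdi et al. (2020) determined its integer version, which is $\frac12\log_2k+\frac14\log_2\log_2k+O(1)$. Chistikov et al. (2017) treated fractional covers of triangular matrices by linear programming duality.

Part 2 shows that the logarithmic loss is not confined to populations where both bounds are tiny. Its construction is explicit. It rests on Hilbert's inequality, which says that rectangles can hardly distinguish the kernel $1/|x-y|$ below the diagonal from the same kernel above it (Appendix C).

That construction pushes the instrumental bound only to about $1/4$. It leaves open whether a very small oracle bound lets some instrument prove, say, that most people are not harmed. The next theorem rules out every such guarantee.

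**Theorem 4 (The loss can be almost total).** *For every $\epsilon>0$ there are an integer $k$ and a population with finitely many strata such that*
$$V_{\rm or}(H_k)\le\epsilon\qquad\text{and}\qquad V_{\rm IV}(H_k)\ge1-\epsilon.$$
*In this population, a single joint law with harm probability at least $1-\epsilon$ is compatible with the data from every instrument.*

If the theorem failed, one linear combination of the inequalities (1) would certify its failure for all populations with a given $k$. Ramsey's theorem lets us assume that this combination depends only on the order of the levels. We show that such a combination cannot tell benefit from harm once a stratum is slightly perturbed (Appendix D).

**Remark 4 (Continuous outcomes).** Let $\xi$ be uniform on $(0,1)$ and independent of everything else. Replace $Y(0)$ by $Y(0)+\xi/2$ and $Y(1)$ by $Y(1)+(1+\xi)/2$, in both the true and the alternative model. The observed laws still agree. Under any coupling, harm is decided by the integer parts and there are no ties. So Theorem 4 also holds for outcomes with densities. The oracle then proves that a fraction at least $1-\epsilon$ strictly benefits.

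### 4.2 Inference

Let $\hat V_n$ be an upper confidence bound for the probability of harm, computed from $n$ independent copies of $(S,A,Y)$. Suppose it has coverage at least $1-\alpha$ in every model satisfying Assumption 1. In the population of Theorem 4, coverage under the observationally equivalent alternative gives
$$P(\hat V_n\ge1-\epsilon)\ge1-\alpha$$
for every instrument and every $n$. This includes any procedure that first learns a representation of the confounder and then conditions on it.

## 5 A worked example

Let $k=3$ and let $Z$ be uniform on three strata. Within each stratum, the potential outcomes are uniform on the following sets.

| $z$ | $Y(0)$ | $Y(1)$ | largest possible harm probability |
|---|---|---|---|
| 1 | $\{2,3\}$ | $\{1,3\}$ | $1/2$ |
| 2 | $\{1,3\}$ | $\{1,2\}$ | $1/2$ |
| 3 | $\{1,2\}$ | $\{2,3\}$ | $0$ |

Thus $V_{\rm or}(H_3)=1/3$. Let $\gamma$ be uniform on the six off-diagonal cells, so that $\gamma(H_3)=1/2$. Its marginals are correct, which gives (1) when $B$ or $C$ is $[3]$. For the remaining nonempty rectangles:

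- If $|B|=|C|=1$, then $6\gamma(B\times C)\le1\le6U(B,C)$.
- If the sizes are $1$ and $2$, then $6\gamma(B\times C)\le2=6U(B,C)$.
- If $|B|=|C|=2$, then $6\gamma(B\times C)\le3\le6U(B,C)$.

Hence $\gamma\in\Gamma_{\rm FH}$. Averaging the covers of $H_3$ by rows and by columns gives $\lambda(H_3)\le3/2$, so $V_{\rm IV}(H_3)=1/2$ by Theorem 2.

Both marginals are uniform, so a randomized experiment alone bounds harm by $2/3$. The best instrument gives $1/2$, and observing the confounder gives $1/3$.

## 6 Discussion

Whether an instrument can replace a measured confounder depends on the target. An ideal instrument loses nothing on the joint CDF or on the variance of the individual effect. On the probability of harm it can lose a logarithmic factor, and with enough outcome levels it can lose almost everything.

The positive results need an instrument whose values implement the selectors $d_{B,C}$, which is an idealization. The negative results hold for every instrument, but they concern an analyst who assumes only instrument validity. Further assumptions can close the gap. For example, let $Z\in[J]$ and $\pi_s(z)=\mathbf 1\{z\le s\}$ for $s=0,\dots,J$. An analyst who assumes that there are no defiers recovers each pair $(p_z,q_z)$ by differencing (Imbens & Rubin 1997), and hence obtains $\Gamma_{\rm or}$. Theorem 4 shows that a richer instrument cannot substitute for that assumption.

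Our proof of Theorem 4 is not constructive. We do not know how fast $G_k(\epsilon)$ tends to one as $k$ grows.

# Technical Appendix

We write $|\nu|$ for the total mass of a measure $\nu$, and $\delta_x$ for a unit point mass.

## A Proof of Theorem 1

**Step 1. The identified set for a given instrument.** The law of $(A,Y)$ given $S=s$ is
$$r_s(0,B)=\mathbb E[(1-\pi_s(Z))p_Z(B)],\qquad r_s(1,C)=\mathbb E[\pi_s(Z)q_Z(C)].$$
We claim that $\gamma\in\Gamma(\pi)$ if and only if, for almost every $s$,
$$\gamma(B\times C)\le r_s(0,B)+r_s(1,C)\quad\text{for all }B,C.\tag{3}$$
For finite instruments this is the binary-treatment case of Theorem 1 in Song et al. (2024). We recall their argument.

Necessity holds because $S$ is independent of the potential outcomes, and a unit with $(Y(0),Y(1))\in B\times C$ is observed in $\{0\}\times B$ or in $\{1\}\times C$.

For sufficiency, relate the cell $(x,y)$ to the observations $(0,x)$ and $(1,y)$. By Strassen (1965), two probability laws on finite sets have a coupling carried by a relation if every subset of the first has mass at most that of its set of neighbours. A set of cells with projections $B$ and $C$ has mass at most $\gamma(B\times C)$, and its neighbours have mass $r_s(0,B)+r_s(1,C)$. So (3) gives a coupling of $\gamma$ and $r_s$ carried by the relation. Take the one of least Euclidean norm, which is measurable in $s$.

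Let $\pi'_s(x,y)$ be the conditional probability of $(1,y)$ given the cell $(x,y)$ under this coupling. The model with confounder $Z'=(Y(0),Y(1))\sim\gamma$ and treatment probabilities $\pi'$ satisfies Assumption 1 and reproduces the observed law.

**Step 2. Proof of part 1.** Every coupling of $p_z$ and $q_z$ gives $B\times C$ mass at most $\min\{p_z(B),q_z(C)\}$. Hence $\Gamma_{\rm or}\subseteq\Gamma_{\rm FH}$. The right side of (3) equals
$$U(B,C)+\mathbb E\big[\,|p_Z(B)-q_Z(C)|\;|\pi_s(Z)-d_{B,C}(Z)|\,\big],$$
so (1) implies (3). If $S$ is uniform on the pairs $(B,C)$ and $\pi_{(B,C)}=d_{B,C}$, then (3) also implies (1).

**Step 3. Proof of part 2.** Let $\gamma\in\Gamma_{\rm FH}$. Taking $C=[k]$ or $B=[k]$ in (1) shows that its marginals are $\mathbb Ep_Z$ and $\mathbb Eq_Z$. Applying (1) to $[x]\times[y]$ and to $[x]\times([k]\setminus[y])$ puts its CDF $F_\gamma$ between the two functions in (2). These functions are the CDFs of the conditionally countermonotone and conditionally comonotone laws, both of which lie in $\Gamma_{\rm or}$.

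As in Tchen (1980), summation by parts writes $\int\psi\,d\gamma$ as a term depending only on the marginals, plus
$$\sum_{x,y<k}\big[\psi(x+1,y+1)-\psi(x+1,y)-\psi(x,y+1)+\psi(x,y)\big]F_\gamma(x,y).$$
The brackets all have one sign, so the two laws just named attain the extremes. Convexity of $\Gamma_{\rm or}$ gives the values in between.

**Step 4. Proof of part 3.** Let $x(z)$ be the least maximizer of $p_z$, and let $\eta=P(Y(0)\ne x(Z))$. For an event $H$, put $H^x=\{y:(x,y)\in H\}$. By (1),
$$\gamma(H)\le\mathbb E\sum_x\min\{p_Z(x),q_Z(H^x)\}\le\mathbb E[q_Z(H^{x(Z)})]+\eta.$$
The true probability of $H$ is at least $\mathbb E[q_Z(H^{x(Z)})]-\eta$. Subtract and maximize over $H$. ∎

## B Proof of Theorem 2 and Corollary 1

Let $h(p,q)$ be the largest mass that a coupling of $p$ and $q$ puts on $H$, so that $V_{\rm or}(H)=\mathbb E\,h(p_Z,q_Z)$. Any measure with marginals below $p$ and $q$ can be completed to a coupling. The max-flow min-cut theorem therefore gives
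$$h(p,q)=\min\{p(B^*)+q(C^*):H\subseteq(B^*\times[k])\cup([k]\times C^*)\}.\tag{4}$$
In particular, $h$ is continuous.

**Step 1. Upper bound.** The inequality $V_{\rm or}\le V_{\rm IV}$ follows from Theorem 1. Let $w$ be an optimal fractional cover. Fix $(p,q)$ and let $(B^*,C^*)$ attain (4). Every rectangle $R=B\times C\subseteq H$ has $B\subseteq B^*$ or $C\subseteq C^*$, since otherwise one of its cells would be uncovered. Hence
$$\sum_Rw_R\min\{p(B),q(C)\}\le\sum_{R:\,B\subseteq B^*}w_R\,p(B)+\sum_{R:\,C\subseteq C^*}w_R\,q(C)\le\lambda(H)\,h(p,q).$$
For $\gamma\in\Gamma_{\rm FH}$, averaging over $Z$ gives
$$\gamma(H)\le\sum_Rw_R\,\gamma(R)\le\sum_Rw_R\,U(B,C)\le\lambda(H)V_{\rm or}(H).$$

**Step 2. Building a population from unnormalized strata.** Let row $x_*$ and column $y_*$ miss $H$. Put $\mathcal X=[k]\setminus\{x_*\}$ and $\mathcal Y=[k]\setminus\{y_*\}$.

**Lemma 1.** *Let $\nu$ be a measure on $\mathcal X\times\mathcal Y$. Let $(P_j,Q_j)$ be finitely many pairs of finite measures on $\mathcal X$ and $\mathcal Y$, with $m_j=|P_j|+|Q_j|>0$ and $M=\sum_jm_j$. Suppose that*
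$$\nu(B\times C)\le\sum_j\min\{P_j(B),Q_j(C)\}\quad\text{for all }B\subseteq\mathcal X,\ C\subseteq\mathcal Y.\tag{5}$$
*Then some population with finitely many strata satisfies*
$$V_{\rm IV}(H)\ge\frac{\nu(H)}M,\qquad V_{\rm or}(H)\le\frac1M\sum_{j:\,(P_j\otimes Q_j)(H)>0}\min\{|P_j|,|Q_j|\}.$$

*Proof.* Give stratum $j$ probability $m_j/M$ and set
$$p_j=\frac{P_j+|Q_j|\delta_{x_*}}{m_j},\qquad q_j=\frac{Q_j+|P_j|\delta_{y_*}}{m_j}.$$
The bound on $V_{\rm or}$ holds because $H\subseteq\mathcal X\times\mathcal Y$.

Extend $\nu$ to a measure $\bar\nu$ on $[k]^2$ by setting $\bar\nu(x_*,y_*)=|\nu|$ and, for $x\in\mathcal X$ and $y\in\mathcal Y$,
$$\bar\nu(x,y_*)=\sum_jP_j(x)-\nu(\{x\}\times\mathcal Y),\qquad\bar\nu(x_*,y)=\sum_jQ_j(y)-\nu(\mathcal X\times\{y\}).$$
These entries are nonnegative by (5). The law $\gamma=\bar\nu/M$ has marginals $\mathbb Ep_Z$ and $\mathbb Eq_Z$. We check (1) in three cases.

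- If $x_*\notin B$ and $y_*\notin C$, then (1) is (5).
- If $x_*\notin B$ and $y_*\in C$, then $q_j(C)\ge p_j(B)$ for all $j$. So $U(B,C)=\mathbb Ep_Z(B)\ge\gamma(B\times C)$. The opposite case is symmetric.
- If $x_*\in B$ and $y_*\in C$, pass to complements. Inclusion–exclusion and the identity $\min\{1-b,1-c\}=1-b-c+\min\{b,c\}$ show that $U(B,C)-\gamma(B\times C)$ is unchanged when both sets are complemented. The first case then applies.

Thus $\gamma\in\Gamma_{\rm FH}$, and $\gamma(H)=\nu(H)/M$. ∎

**Step 3. Attaining the ratio.** Write $\lambda=\lambda(H)$. Linear programming duality for Definition 2 gives nonnegative measures $\nu$ on $H$, $\alpha$ on $\mathcal X$ and $\beta$ on $\mathcal Y$ such that
$$|\nu|=\lambda,\qquad|\alpha|+|\beta|=1,\qquad\nu(B\times C)\le\alpha(B)+\beta(C)\ \text{ whenever }B\times C\subseteq H.$$
Let $N_{\mathcal X}$ and $N_{\mathcal Y}$ be the counting measures. Use three families of pairs:

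- $(\alpha(x)\delta_x,\ N_{\mathcal Y})$ for $x\in\mathcal X$;
- $(N_{\mathcal X},\ \beta(y)\delta_y)$ for $y\in\mathcal Y$;
- $(\lambda\delta_x,\ \lambda\delta_y)$ for $(x,y)\in(\mathcal X\times\mathcal Y)\setminus H$.

For nonempty $B$ and $C$, the first two families contribute $\alpha(B)+\beta(C)$ to the right side of (5). This suffices if $B\times C\subseteq H$. Otherwise the third family contributes at least $\lambda=|\nu|$. So (5) holds.

Lemma 1 gives $V_{\rm IV}(H)\ge\lambda/M$ and $V_{\rm or}(H)\le(|\alpha|+|\beta|)/M=1/M$. Step 1 forces equality in both. This proves Theorem 2. ∎

**Step 4. Proof of Corollary 1.** A union of rectangles that share no row or column has $\lambda=1$. For any other $H$, some connected component of its bipartite graph is not complete. A shortest path between a nonadjacent row and column of that component gives cells $(x,y),(x,y'),(x',y)\in H$ with $(x',y')\notin H$. Give each of the three cells $\nu$-mass $1/2$, and take $\alpha=\delta_x/2$ and $\beta=\delta_y/2$. This is dual feasible, so $\lambda(H)\ge3/2$.

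Erdős & Pyber (1997) proved that the edges of any graph on $n$ vertices can be partitioned into complete bipartite graphs with each vertex in $O(n/\log n)$ of them. Hence $\lambda(H)=O(k/\log k)$.

For the converse we use the usual random construction. Let $t=\lceil2\log_2k\rceil+1$. A uniformly random $H\subseteq[k-1]^2$ has at least $(k-1)^2/2$ cells with probability at least $1/2$. It contains a $t\times t$ rectangle with probability at most $k^{2t}2^{-t^2}<1/2$. Choose an $H$ with that many cells and no such rectangle. Its rectangles satisfy $|B||C|\le t(|B|+|C|)$. Summing over an optimal cover gives $(k-1)^2/2\le2kt\,\lambda(H)$. ∎

## C Proof of Theorem 3

Theorem 2 identifies the worst-case ratio and gives the upper bound on $G_k$.

**Step 1. Upper bound on $\lambda(H_k)$.** Let $m=\lceil\log_2k\rceil$ and let $\tau$ be uniform on $\{0,\dots,2^m-1\}$. Label level $x$ by the $(m+1)$-digit binary expansion of $x-1+\tau$. For each binary word $e$ of length at most $m$, form the rectangle whose row labels begin with $e1$ and whose column labels begin with $e0$. These rectangles partition $H_k$.

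A row meets at most as many of them as its label has ones, and a column at most as many as its label has zeros. The last $m$ digits of each label are uniform. Averaging over $\tau$ gives a fractional cover with loads at most $m/2+1\le\frac12\log_2k+\frac32$.

**Step 2. Lower bound on $\lambda(H_k)$.** Let $B\times C\subseteq H_k$, with $|B|=b\ge1$ and $|C|=c\ge1$. The $i$th smallest element of $B$ exceeds the $j$th largest element of $C$ by at least $i+j-1$. Jensen's inequality on unit squares gives
$$\sum_{x\in B,\,y\in C}\frac1{x-y}\le\int_0^b\!\!\int_0^c\frac{ds\,dt}{s+t}=b\ln\frac{b+c}b+c\ln\frac{b+c}c\le(b+c)\ln2.$$
Also $\sum_{(x,y)\in H_k}1/(x-y)=k\ell_k$. Summing over an optimal cover yields $k\ell_k\le2k\lambda(H_k)\ln2$. Since $\ell_k\ge\ln(k/2)$, part 1 follows.

**Step 3. Lower bound on $G_k$.** Work on the $n=k-2$ levels $I=\{2,\dots,k-1\}$, with $x_*=1$ and $y_*=k$. Write $\ell=\ell_n\ge1/2$. On $I^2$, put $\nu(x,y)=1/(x-y)$ for $x>y$ and zero otherwise, and let $\nu^\top$ be its transpose. Both have mass $n\ell$.

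Hilbert's inequality states that the matrix with entries $1/(x-y)$ off the diagonal and zeros on it has Euclidean operator norm at most $3.14\ldots<4$ (Hardy, Littlewood & Pólya 1952). Hence
$$\nu(B\times C)\le\nu^\top(B\times C)+2|B|+2|C|\quad\text{for all }B,C\subseteq I.\tag{6}$$
Use three families of pairs:

- $(2\delta_x,\ \nu(x,\cdot))$ for $x\in I$;
- $(\nu(\cdot,y),\ 2\delta_y)$ for $y\in I$;
- $(\delta_x/(y-x),\ \delta_y/(y-x))$ for $x<y$ in $I$.

To check (5), we may take $B,C\subseteq I$. Set
$$B^+=\{x\in B:\nu(\{x\}\times C)>2\},\qquad C^+=\{y\in C:\nu(B\times\{y\})>2\}.$$
The right side of (5) equals
$$\nu((B\setminus B^+)\times C)+\nu(B\times(C\setminus C^+))+2|B^+|+2|C^+|+\nu^\top(B\times C).$$
By (6), the last three terms sum to at least $\nu(B^+\times C^+)$. So the whole expression is at least $\nu(B\times C)$.

Here $M=4n(1+\ell)$, and Lemma 1 gives
$$V_{\rm or}(H_k)\le\frac1{1+\ell},\qquad V_{\rm IV}(H_k)\ge\frac{\ell}{4(1+\ell)}.$$
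Mix this population, with weight $t=\min\{1,\epsilon(1+\ell)\}$, with the stratum $(\delta_1,\delta_k)$. If $\gamma$ satisfied (1) before mixing, then $t\gamma+(1-t)\delta_{(1,k)}$ satisfies it afterwards. Both displayed bounds are therefore multiplied by $t$, and
$$G_k(\epsilon)\ge\tfrac14\min\{\ell/(1+\ell),\,\epsilon\ell\}\ge\tfrac1{12}\min\{1,\epsilon\ell\}.\qquad∎$$

## D Proof of Theorem 4

It suffices to prove that the supremum of $V_{\rm IV}(H_k)-V_{\rm or}(H_k)$ over all $k$ and all populations is one. For fixed $k$, both bounds depend on finitely many expectations of continuous functions of $(p_Z,q_Z)$. Carathéodory's theorem then reduces any population to finitely many strata. The last sentence of the theorem follows from Theorem 1.

Suppose instead that the supremum is less than some $\Delta<1$. Let $h$ be as in (4), with $H=H_k$.

**Step 1. One certificate for all populations.** Fix $k$. Call $(w_0,(w_R))$ feasible if $w_0\in\mathbb R$, all $w_R\ge0$, and $w_0+\sum_Rw_R\mathbf 1_R\ge\mathbf 1_{H_k}$. Here $R$ ranges over all rectangles in $[k]^2$. Put
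$$\Phi(p,q)=w_0+\sum_{R=B\times C}w_R\min\{p(B),q(C)\}.$$
If $\mu$ is the law of $(p_Z,q_Z)$, linear programming duality gives
$$V_{\rm IV}(H_k)-V_{\rm or}(H_k)=\min_{w\text{ feasible}}\int(\Phi-h)\,d\mu.$$
The laws $\mu$ form a weakly compact convex set, and the integral is affine and continuous in each of $w$ and $\mu$. The minimax theorem (Sion 1958) therefore lets us exchange the supremum over $\mu$ and the infimum over $w$. So there is a feasible $w$ with
$$\Phi(p,q)\le\Delta+h(p,q)\quad\text{for all }p,q.\tag{7}$$
In particular, $\phi(x,y):=\Phi(\delta_x,\delta_y)$ satisfies $\mathbf 1_{H_k}\le\phi\le1+\mathbf 1_{H_k}$.

**Step 2. A normal form with bounds free of $k$.** Rewrite each term of $\Phi$ using the complement of $B$ if $1\in B$, and the complement of $C$ if $k\in C$. The required identities are
$$\min\{1-b,1-c\}=1-b-c+\min\{b,c\},\qquad\min\{b,1-c\}=b-(b+c-1)_+.$$
The result is
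$$\Phi(p,q)=\int u\,dp+\int v\,dq+\int\min\{p(B),q(C)\}\,dW_+-\int(p(B)+q(C)-1)_+\,dW_-.\tag{8}$$
Here $u,v$ are functions on $[k]$, normalized so that $u(1)=0$. The $W_\pm$ are nonnegative measures on pairs $(B,C)$ of nonempty sets with $1\notin B$ and $k\notin C$.

Let $D_{xy}=\{(B,C):x\in B,\ y\in C\}$. Then
$$\phi(x,y)=u(x)+v(y)+W_+(D_{xy})-W_-(D_{xy}).\tag{9}$$
Row $1$ and column $k$ miss $H_k$, so $v(y)=\phi(1,y)\in[0,1]$ and $u(x)=\phi(x,k)-\phi(1,k)\in[-1,1]$.

Apply (7) to $p=(\delta_1+\delta_x)/2$ and $q=(\delta_k+\delta_y)/2$. The last integral in (8) vanishes, leaving
$$\tfrac12\big[\phi(x,k)+\phi(1,y)+W_+(D_{xy})\big]\le2.$$
Together with (9), this gives
$$W_+(D_{xy})\le4,\qquad W_-(D_{xy})\le6\qquad\text{for all }x,y.\tag{10}$$

**Step 3. An order-invariant limit.** We use the standard Ramsey extraction, as in Brunel & Sucheston (1974). For $T\subseteq\{2,\dots,k-1\}$, the *trace* of $W_\pm$ on $T$ is its image under $(B,C)\mapsto(B\cap T,C\cap T)$, discarding pairs with an empty member. Identify $T$ with $[|T|]$ in increasing order. By (10), each atom of a trace has mass in $[0,6]$.

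Fix $m$. Colour each set $T$ of size at most $m$ by its two traces, with masses rounded to multiples of $1/m$. Colour singletons also by the rounded values of $u$ and $v$. The number of colours does not depend on $k$. By Ramsey's theorem, for some $k=k_m$ there is a set $T_m$ of size $m$ in which subsets of equal size have equal colours.

Pass to a diagonal subsequence in $m$. The values of $u$ and $v$ on $T_m$ converge uniformly to constants $u_0\le1$ and $v_0\le1$. For each $j$, the traces on the $j$-subsets of $T_m$ converge uniformly to measures $W_\pm^j$. A trace of a trace is a trace. Hence the trace of $W^j_\pm$ on any $i$-subset of $[j]$ is $W^i_\pm$.

Place a copy of $W^{|T|}_\pm$ on each finite $T\subset\mathbb Q$, preserving order. Suppose that a function $F$ depends only on $(B\cap T,C\cap T)$ and vanishes when either set is empty. Its integral is unchanged by enlarging $T$, and by any increasing relabelling of the points. We denote this integral by $\int F\,d\overline W_\pm$. Every integrand below has this form, so all integrals are finite sums.

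The bounds (10) hold for $\overline W_\pm$. For $x>y$, the number $\omega_\pm=\overline W_\pm(D_{xy})$ does not depend on $(x,y)$. Since $\phi\ge1$ on $H_k$, (9) gives
$$u_0+v_0+\omega_+-\omega_-\ge1.\tag{11}$$

**Step 4. Dense sets have nearly constant density.** Split $[4n]\subset\mathbb Q$ into consecutive blocks $I_1<I_2<I_3<I_4$ of size $n$. Define
$$b_i=\frac{|B\cap I_i|}n,\qquad c_i=\frac{|C\cap I_i|}n,\qquad\rho=\max_{i,j}|b_i-b_j|+\max_{i,j}|c_i-c_j|.$$
Fix $\kappa\in(0,1/2)$ and let $\mathcal G=\{\max_ib_i>\kappa,\ \max_ic_i>\kappa\}$.

**Lemma 2.** *For $W=\overline W_+$ and for $W=\overline W_-$, we have $\int_{\mathcal G}\rho\,dW\to0$ as $n\to\infty$.*

The idea that order invariance forces symmetry goes back to Ryll-Nardzewski (1957); see also Krivine & Maurey (1981). Our measures need not have bounded total mass, so we give a direct proof.

*Proof.* Let $\xi_t$ denote either $\mathbf 1\{t\in B\}$ throughout or $\mathbf 1\{t\in C\}$ throughout. Let $\xi_I$ be its average over a finite nonempty set $I$.

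Fix $x,y$ and one of the open intervals into which they cut $\mathbb Q$. For $s\ne t$ in that interval, order invariance shows that $a=\int_{D_{xy}}\xi_s\xi_t\,dW$ and $a'=\int_{D_{xy}}\xi_t\,dW$ are constants, with $0\le a\le a'\le6$. For disjoint $I,J$ in that interval, expanding the square gives
$$\int_{D_{xy}}(\xi_I-\xi_J)^2\,dW=(a'-a)\big(|I|^{-1}+|J|^{-1}\big).$$
By Cauchy–Schwarz and (10),
$$\int_{D_{xy}}|\xi_I-\xi_J|\,dW\le6\big(|I|^{-1/2}+|J|^{-1/2}\big).\tag{12}$$

Now take four distinct points $x,y,x',y'\in[4n]$, and put $D=D_{xy}\cap D_{x'y'}$. These points cut $\mathbb Q$ into five open intervals. Choose sets $J_0<\dots<J_4$ of $n$ non-integers each, one in each interval.

Exactly one of the four points lies between $J_r$ and $J_{r+1}$. So these two sets lie in a common interval for the pair $(x,y)$ or for the pair $(x',y')$. By (12),
$$\int_D|\xi_{J_r}-\xi_{J_{r+1}}|\,dW\le12n^{-1/2}.$$

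Each block $I_i$ consists of at most four of the chosen points and of pieces $I_{i,r}$ in the five intervals. Use (12) to compare each nonempty piece with $J_r$, and the last display to compare $J_r$ with $J_0$. This gives
$$\int_D|\xi_{I_i}-\xi_{J_0}|\,dW\le\frac{24}n+\frac6n\sum_{r=0}^4|I_{i,r}|^{1/2}+54n^{-1/2}=O(n^{-1/2}).$$
Thus $\int_D\rho\,dW=O(n^{-1/2})$, with an absolute constant.

Average this over all quadruples $(x,y,x',y')\in[4n]^4$. Those with a repeated point form a fraction $O(1/n)$, and each contributes at most $12$ by (10). With $\bar b=\frac14\sum_ib_i$ and $\bar c=\frac14\sum_ic_i$, we obtain
$$\int\bar b^2\bar c^2\rho\,dW=O(n^{-1/2}).$$
On $\mathcal G$ we have $\bar b,\bar c\ge\kappa/4$, and the lemma follows. ∎

**Step 5. A stratum with little harm.** For $m\ge4n$, place the four blocks in order inside $T_m$, and let $\sigma_i$ be the uniform law on block $i$. Consider
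$$p=(1-2\kappa)\sigma_2+\kappa\sigma_4+\kappa\delta_1,\qquad q=(1-2\kappa)\sigma_3+\kappa\sigma_1+\kappa\delta_{k_m}.$$
Here $1$ and $k_m$ are the extreme outcome levels, which lie outside $T_m$. Harm requires $Y(0)$ to be in block 4 or $Y(1)$ to be in block 1. So $h(p,q)\le2\kappa$.

For the pairs $(B,C)$ in (8), the probabilities $p(B)$ and $q(C)$ equal
$$\tilde b=(1-2\kappa)b_2+\kappa b_4,\qquad\tilde c=(1-2\kappa)c_3+\kappa c_1.$$
Apply (7) and let $m\to\infty$. Since $u(1)=0$ and $v\ge0$, the linear terms of (8) have lower limit at least $(1-\kappa)(u_0+v_0)\ge u_0+v_0-2\kappa$. Therefore
$$u_0+v_0+\int\min\{\tilde b,\tilde c\}\,d\overline W_+-\int(\tilde b+\tilde c-1)_+\,d\overline W_-\le\Delta+4\kappa.\tag{13}$$
Every point of $I_2$ exceeds every point of $I_1$, so
$$\int b_2c_1\,d\overline W_\pm=\omega_\pm.\tag{14}$$

**Step 6. The negative term.** Both $\tilde b$ and $\tilde c$ are at most $1-\kappa$. If $\tilde b+\tilde c>1$, then both exceed $\kappa$, so $\mathcal G$ holds. In that case
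$$\tilde b+\tilde c-1\le\tilde b\tilde c\le(\max_ib_i)(\max_ic_i)\le b_2c_1+\rho.$$
By (14) and Lemma 2,
$$\limsup_{n\to\infty}\int(\tilde b+\tilde c-1)_+\,d\overline W_-\le\omega_-.\tag{15}$$

**Step 7. The positive term.** On $[0,1]^2$, let $f(b,c)=bc^2/(b+c)$, with $f(0,0)=0$. It satisfies
$$f(b,c)+f(c,b)=bc,\qquad0\le f(b,c)\le c\min\{b,c\},$$
and both of its partial derivatives lie in $[0,1]$. Put
$$F=f(b_2,c_1)+f(c_3,b_4).$$
The increasing relabelling of $I_3\cup I_4$ as $I_1\cup I_2$ turns $f(c_3,b_4)$ into $f(c_1,b_2)$. By order invariance and (14), $\int F\,d\overline W_+=\omega_+$.

Off $\mathcal G$, both $\min\{b_2,c_1\}$ and $\min\{b_4,c_3\}$ are at most $\kappa$. Hence
$$F\le\min\{b_2,\kappa c_1\}+\min\{\kappa b_4,c_3\}\le\min\{b_2+\kappa b_4,\ c_3+\kappa c_1\}.$$
On $\mathcal G$, the derivative bounds give
$$F\le f(b_2,c_1)+f(c_1,b_2)+\rho=b_2c_1+\rho\le\min\{b_2,c_3\}+2\rho.$$
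In both cases, $(1-2\kappa)F\le\min\{\tilde b,\tilde c\}+2\rho\mathbf 1_{\mathcal G}$. By Lemma 2,
$$\liminf_{n\to\infty}\int\min\{\tilde b,\tilde c\}\,d\overline W_+\ge(1-2\kappa)\omega_+\ge\omega_+-8\kappa.\tag{16}$$

**Step 8. Conclusion.** Insert (15) and (16) into (13), and use (11):
$$1\le u_0+v_0+\omega_+-\omega_-\le\Delta+12\kappa.$$
Letting $\kappa\to0$ contradicts $\Delta<1$. ∎
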